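# Economies of Scale in Neural Feature Learning: Backpropagation Beats Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based learning of a $k$-sparse parity on $n$ bits obeys a tradeoff among data, model size, time, and luck. This tradeoff is usually read as saying that every allocation of resources costs about $n^k$ operations, as exhaustive search does. We show that the cost varies polynomially along the frontier, and we find its minimum. A sparsely initialized three-layer ReLU network, with width and sample size both near $n^{k/3}$, learns noisy $k$-parities in $n^{\omega k/3+o(1)}\le n^{0.8k}$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. Under gradient noise of one standard error, no network built from matrix products does better, whatever its depth or routing. Two-layer networks need $n^{k-1-o(1)}$ operations. For even $k\ge4$, we determine the optimal exponent at every data budget and noise level. The exponent $\omega k/3$ is also optimal for every junta of leap $k\ge3$.

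## 1 Introduction

The cost of training a neural network is commonly estimated by multiplying the number of parameters by the number of examples processed. Choosing these two factors well is a central problem of large-scale deep learning (Hoffmann et al., 2022).

For sparse parity, theory seems to say that the choice is immaterial. Edelman et al. (2023) show that parameters × samples × iterations, divided by the success probability, must be at least of order $n^k$. They also show that sparse initialization lets a network exchange data for width. If every parameter costs one operation per example, then all points on this frontier are equally expensive.

However, backpropagation handles a batch through matrix products, and a large product is cheaper per term than a small one. This leads us to ask: *where on the frontier is training cheapest, and how cheap is it?* We make the following contributions.

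**Matching upper and lower bounds on training cost.** The cheapest point balances width against batch size, and for $k\ge5$ it requires a second hidden layer.

**Informal Theorem.** *Fix $k\ge3$ and a label noise rate below $1/2$. A three-layer ReLU MLP of width $\tilde O(n^{k/3})$ learns $(n,k)$-parities from $\tilde O(n^{k/3})$ samples in $\mathrm{polylog}(n)$ gradient steps, using $n^{\omega k/3+o(1)}$ operations in total. Among networks built from matrix products that tolerate one standard error of gradient noise, this exponent is optimal, and two-layer MLPs need $n^{k-1-o(1)}$.*

The winning lottery ticket in this network is a *pair* of neurons, each containing half of the relevant coordinates. A layer of width $r$ holds about $r^2$ pairs, and the gradient of the middle layer tests them all in one matrix product.

**Exchange rates for data, time, and luck.** Measured in operations, the four resources are no longer interchangeable. More data lowers the total cost, while dividing a budget among many steps or restarts raises it (Theorem 2 and Corollary 4). The lower bound counts only the parameters that are active on an example, so it also covers mixtures of experts.

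**General sparse targets.** For any fixed junta of leap $k\ge3$, the optimal cost of finding the relevant coordinates is again $n^{\omega k/3+o(1)}$ (Theorem 5).

### 1.1 Related work

**Gradient-based parity learning.** Barak et al. (2022) identified the Fourier gap that lets one neuron find a parity. Edelman et al. (2023) combined it with the sparse initialization that we use. Kou et al. (2024) matched the statistical query (SQ) bound with $\tilde O(n^k)$ per-example partial derivatives, and we borrow their thresholded sign update. Singh et al. (2026) obtained the two-layer tradeoff width × samples $=\tilde\Theta(n^{k-1})$ in a gradient oracle model.

Each of these constructions evaluates at least $n^{k-1-o(1)}$ hidden activations, so faster matrix multiplication cannot bring it below that cost. To our knowledge, ours is the first guarantee of the form $n^{(1-\Omega(1))k}$ for training an MLP on this problem. Specially wired networks can emulate general algorithms, with polynomial overhead (Abbe and Sandon, 2020).

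**Algorithms for noisy parities.** The exponent $\omega/3$ is due to Valiant (2015), as is the idea of pooling candidates before taking a fast matrix product. Write $\rho$ for the correlation between the label and the parity. For large $k$, Valiant's algorithm runs in time $n^{(\omega+\epsilon)k/3}\mathrm{poly}(1/\rho)$. Karppa et al. (2016) use fewer samples, with noise factor $\rho^{-8\omega/(9\epsilon)-4/3}$.

We do not improve the leading exponent of these algorithms. We show that backpropagation attains it and, in our model, cannot improve it. Our bound holds for each $k\ge3$, with noise factor $\rho^{-2\omega/3}$ throughout the range $\rho\ge n^{-(k-3)/4}$.

**Query lower bounds.** We adapt the SQ argument of Kearns (1998), with a variance-scaled tolerance in the spirit of Feldman et al. (2017). Abbe et al. (2023) introduced the leap, and Joshi et al. (2024) showed that it governs the correlational query complexity of juntas. These bounds count queries rather than operations.

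## 2 Background

### 2.1 Noisy parities and juntas

The input $x$ is uniform on $\{\pm1\}^n$. Let $\chi_S(x)=\prod_{l\in S}x_l$ and $\hat\phi(S)=\mathbb E[\phi\chi_S]$. In the noisy $(n,k)$-parity problem, the label $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid x]=\rho\chi_S(x)$, where $\rho\in(0,1]$ and $S$ is an unknown set of size $k$. Throughout, $k$ is fixed, $n\to\infty$, and $L=\lceil\ln n\rceil$. Implicit constants may depend on $k$.

In the junta problem, $\mathbb E[y\mid x]=F(x_P)$. Here $F:\{\pm1\}^q\to[-1,1]$ is fixed and depends on all its variables, and $P$ is an unknown tuple of distinct coordinates. The *leap* of $F$ is the least $k$ for which its monomials can be ordered so that each introduces at most $k$ new variables.

### 2.2 Notation for neural networks and matrix products

With $\sigma(z)=\max(z,0)$, a three-layer MLP computes
$$h=\sigma(Wx+b),\qquad g=\sigma(Vh+c),\qquad f(x)=u^\top g.$$

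Let $\mathsf M(d_1,d_2,d_3)$ be the tensor rank of multiplying a $d_1\times d_2$ matrix by a $d_2\times d_3$ matrix. Define
$$\omega(\beta_1,\beta_2,\beta_3)=\lim_{n\to\infty}\log_n\mathsf M(\lceil n^{\beta_1}\rceil,\lceil n^{\beta_2}\rceil,\lceil n^{\beta_3}\rceil),\qquad \omega=\omega(1,1,1).$$
We use three standard facts (Lotti and Romani, 1983; Bürgisser et al., 1997, Chapter 15).

- **(M1)** The function $\omega(\cdot,\cdot,\cdot)$ is symmetric, nondecreasing, convex, and homogeneous of degree one. It is $1$-Lipschitz in each argument and at least $\beta_1+\beta_2$.
- **(M2)** For positive integers $d_i=n^{\beta_i}$, we have $\mathsf M(d_1,d_2,d_3)\ge n^{\omega(\beta_1,\beta_2,\beta_3)}\ge(d_1d_2d_3)^{\omega/3}$.
- **(M3)** A product with dimensions $n^{\beta_i+o(1)}$ can be computed in $n^{\omega(\beta_1,\beta_2,\beta_3)+o(1)}$ arithmetic operations.

It is known that $\omega<2.372$ (Alman et al., 2025). A recent preprint reports $\omega\le9/4$ (OpenAI, 2026), which would make our training cost at most $n^{3k/4+o(1)}$. Our proofs do not depend on the value of $\omega$.

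## 3 Theory

We first bound the cost of training from below, and then give a network that meets the bound. All proofs are in Appendix A.

### 3.1 Lower bound: the frontier measured in operations

At step $t$, a *learner* chooses a parametrized model $f$ and a batch size $B_t\le B$, where $B$ is polynomial in $n$. It receives the gradient of $\mathbb E\,\ell(f(x),y)$ plus an adversarial error $\xi$ satisfying
$$|\xi_i|\le \|\partial_i f\|_2/\sqrt{B_t}\qquad\text{for every parameter } i.\tag{1}$$
Here $\|\phi\|_2^2=\mathbb E\,\phi(x)^2$. As in Edelman et al. (2023), the loss satisfies $\ell'(\hat y,y)=\ell_0(\hat y)-y$ for some function $\ell_0$. This includes the square loss and a multiple of the logistic loss. Under their normalization $|\partial_if|\le1$, the error in (1) is at most the usual tolerance $B_t^{-1/2}$.

The learner may use random bits and any update rule, and it may restart or change its architecture. It *succeeds with probability $\delta$* if, for every $S$ and every adversary, it has probability at least $\delta$ of outputting a classifier that agrees with $\chi_S$ on at least $3/4$ of the cube. Resource budgets must hold whatever answers it receives.

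Let $\pi_{t,i}=\Pr_x[\partial_if(x)\ne0]$ at step $t$. The learner's *work* is $\sum_{t,i}\pi_{t,i}B_t$, the expected number of nonzero per-example gradient entries.

**Proposition 1.** *If a learner with work at most $\mathcal W$ succeeds with probability $\delta$, then*
$$\delta\binom nk\le 4+e(1+2\ln B)^k\rho^2\,\mathcal W.$$
*This remains true if terms with $\pi_{t,i}B_t\le\rho^{-2}$ are omitted from the work.*

Thus, up to logarithms, the frontier depends on active parameters rather than total parameters.

To convert work into operations, suppose that the parameters are partitioned into matrices. Each example is *routed* to some of the matrices, and its partial derivatives vanish on the others. If a $d_1\times d_2$ matrix receives $B'$ examples of a batch in expectation, we charge
$$\min(1,B')\cdot\mathsf M(d_1,d_2,\lceil B'\rceil).$$
The learner's *cost* is the sum of these charges over matrices and steps. Nonlinearities, routing, attention scores, and the optimizer are free. A matrix shared across the positions of a sequence is charged for only one position.

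Let $\rho=n^{-\nu+o(1)}$, $\delta=n^{-\kappa+o(1)}$, and $B\le n^{\mu+o(1)}$, where $0\le\kappa<k$ and $\mu\ge2\nu\ge0$. Put $v=k+2\nu-\kappa$. Let $\beta^*$ be the point of $[2\nu,\mu]$ closest to $v/3$, and define
$$\Phi^*=\omega\Big(\frac{v-\beta^*}2,\frac{v-\beta^*}2,\beta^*\Big).$$

**Theorem 2.** *Consider a learner that succeeds with probability $\delta$.*

1. *Its cost budget is at least $n^{\Phi^*-o(1)}$, and $\Phi^*\ge\omega v/3$.*
2. *If it takes at most $T$ steps, each of cost at most $\mathcal C/T$ where $\mathcal C\ge T$, then $\mathcal C\ge T^{1-\omega/3}n^{\omega v/3-o(1)}$.*
3. *If its models are two-layer ReLU MLPs, its budget for examples processed plus expected nonzero hidden activations is at least $n^{v-1-o(1)}$.*

For constant $\rho$ and $\delta$, the exponent in part 3 is $k-1$. This exceeds $\omega k/3$ for every $k\ge5$.

### 3.2 Upper bound: lottery tickets in pairs

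Let $k_1=\lfloor k/2\rfloor$, $k_2=\lceil k/2\rceil$, and $D=4kL$. Given a width parameter $r$ and a target success probability $\delta$, put $\Lambda=6\sqrt\delta$. For $i=1,2$, let $s_i$ be the smallest odd perfect square that is at least $n(\Lambda/r)^{1/k_i}$. Write $z_I=|I|^{-1/2}\sum_{l\in I}x_l$. We initialize a fully connected network as follows.

- The first hidden layer has $2r$ neurons $h_i=\sigma(z_{I_i}+b_i)$, with independent uniform supports $I_i$. Half are *gates*, with $|I_i|=s_1$ and $b_i=-1/2$. The rest are *features*, with $|I_i|=s_2$ and $b_i=1/2$.
- The second hidden layer has a unit $(j,a,\varsigma)$ for each gate $j$, each $a\in[D]$, and each $\varsigma\in\{\pm1\}$. This unit has weight $1$ from gate $j$, weight $0$ from all other neurons, bias $-a/n$, and output weight $\varsigma$.

We train on the loss $\frac12(f-y)^2$. The first two steps have the form
$$\theta\leftarrow(1-\lambda)\theta-\eta\,\mathrm{sgn}_\gamma(\widehat\nabla_\theta),\qquad \mathrm{sgn}_\gamma(z)=\mathrm{sgn}(z)\,\mathbf 1[|z|\ge\gamma],$$
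where $\widehat\nabla_\theta$ is the estimated gradient. The remaining steps are ordinary gradient descent on $u$. As in Edelman et al. (2023), hyperparameters may vary by step, by layer, and between weights and biases. They do not depend on $S$.

**Theorem 3.** *Fix $k\ge2$ and let $n$ be sufficiently large. Suppose that $\delta\in(0,0.99]$ and*
$$L\le r\le\sqrt\delta\,n^{k_1}L^{-8k},\qquad r^2B\ge L^{8k}\,\delta n^k/\rho^2.$$
*There are hyperparameters such that, with probability at least $\delta$:*

1. *after two steps, the nonzero columns of $W$ are exactly those indexed by $S$;*
2. *after $O(L^5)$ steps, $\max_x|f(x)-\rho\chi_S(x)|=o(\rho)$, so $\mathrm{sgn}f=\chi_S$.*

*This holds when each step uses $B$ fresh examples. It also holds under any errors satisfying (1) with $B_t=B$.*

*Proof sketch.* Consider the weight from neuron $i$ into a unit attached to gate $j$. Its population gradient vanishes unless $S\subseteq I_i\cup I_j$. When the two supports split $S$, the gradient has magnitude of order $\rho s_1^{-k_1/2}s_2^{-k_2/2}$, which $B$ examples can detect. The first step therefore links exactly the winning pairs. Backpropagating through these links produces a Fourier gap in the first layer, and the second step uses it to isolate $S$. What remains is a small least-squares problem.

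Choosing $r$ and $B$ optimally gives the exact exponent.

**Corollary 4.** *In the setting of Theorem 2, let $\delta\le0.99$ and $\kappa\le k-3$. Suppose that $k$ is even or that $\beta^*\ge2\nu+1$. Then the optimal cost is $n^{\Phi^*+o(1)}$. The network above attains it, counting all arithmetic operations, with $n^{\beta^*+o(1)}$ examples in total.*

We record four consequences for $k\ge3$. The parameters $\rho$ and $\delta$ are constant unless stated otherwise.

1. **Width should match data.** The minimum cost $n^{\omega k/3+o(1)}$ is attained when width and sample size are both $n^{k/3+o(1)}$. For even $k$, the corresponding initial sparsity is $n^{1/3+o(1)}$.
2. **Data lowers total compute.** Le Gall (2012) proved that $\omega(1,1,0.3)=2$. Hence, for even $k$ and a budget of $m=n^{\mu+o(1)}$ examples with $\mu\le0.13k$, the optimal cost is $n^{k+o(1)}/m$.
3. **One large run beats many restarts.** With a budget $n^\omega\le\mathcal C\le n^{\omega k/3}$, the best success probability is $\mathcal C^{3/\omega}n^{-k+o(1)}$. This is superlinear in $\mathcal C$.
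4. **Noise costs less than $\rho^{-2}$.** For $\rho\ge n^{-(k-3)/4}$, the optimal cost is $(n^k/\rho^2)^{\omega/3+o(1)}$.

### 3.3 Beyond parities

**Theorem 5.** *Fix a junta $F$ of leap $k\ge3$. Under (1), the optimal cost of finding its relevant coordinates with probability $0.99$ is $n^{\omega k/3+o(1)}$. The upper bound counts all arithmetic operations and also holds with sampled batches. It is attained by training $O(1)$ networks, each on the examples in one subcube.*

## 4 Conclusion

Points on the SQ frontier gather the same amount of information at very different computational prices. The cheapest point is a wide, shallow computation with a large batch. At that point, backpropagation through a three-layer MLP reaches the exponent of Valiant's specialized algorithm.

**Limitations.** The speedup is asymptotic and comes from fast matrix multiplication. With schoolbook multiplication, Proposition 1 keeps the exponent at $k$ for constant $\rho$ and $\delta$. Our network uses a structured sparse initialization and two thresholded steps, and we report no experiments. The lower bounds concern learners that tolerate (1), and parts 1 and 2 of Theorem 2 assume that matrix products are computed in full. They do not constrain algorithms that manipulate individual examples, such as that of Karppa et al. For odd $k$, our bounds are not matched when $\beta^*<2\nu+1$.

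## Appendix A: Proofs

### A.1 Lower bounds on work and cost

We begin with a form of the level-$k$ inequality (O'Donnell, 2014, Section 9.5).

**Lemma 6.** *Let $\phi:\{\pm1\}^n\to\mathbb R$ be nonzero with probability $\pi$, and let $K>0$. The number of sets $A$ with $|A|\le k$ and $\hat\phi(A)^2>\|\phi\|_2^2/K$ is zero if $\pi K\le1$. Otherwise it is at most $e(1+2\ln K)^k\pi K$.*

*Proof.* Cauchy–Schwarz gives $\hat\phi(A)^2\le\pi\|\phi\|_2^2$, which proves the first claim. Suppose now that $\pi K>1$. For $1<p\le2$, hypercontractivity followed by Hölder's inequality gives
$$\sum_A(p-1)^{|A|}\hat\phi(A)^2\le\|\phi\|_p^2\le\pi^{2/p-1}\|\phi\|_2^2.$$
Take $p-1=(1+2\ln K)^{-1}$. Then $\pi^{2/p-1}=\pi\cdot\pi^{-1/(1+\ln K)}\le e\pi$. The Fourier weight on levels at most $k$ is therefore at most $e(1+2\ln K)^k\pi\|\phi\|_2^2$, and the count follows. ∎

*Proof of Proposition 1.* Write $\phi=\partial_if$. The true gradient entry is $\mathbb E[\ell_0(f)\phi]-\rho\hat\phi(S)$. Call the first term the *null answer*, and let the adversary return it whenever (1) allows.

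Fix the learner's random bits, and consider the run in which all answers are null. Apply Lemma 6 to each entry with $K=\rho^2B_t$. At most $e(1+2\ln B)^k\rho^2\mathcal W$ sets $S$ make some null answer inadmissible, and entries with $\pi_{t,i}B_t\le\rho^{-2}$ contribute none.

For every other $S$, the learner follows this run and outputs the same classifier. By Parseval's identity, that classifier has correlation at least $1/2$ with at most four parities. Averaging over the random bits proves the claim. ∎

*Proof of Theorem 2.* Proposition 1 requires a work budget of at least $n^{v-o(1)}$, even when we count only matrices that receive $B'>\rho^{-2}$ examples.

*Part 1.* For $0\le\beta\le w$, put $\Phi_w(\beta)=\omega(\frac{w-\beta}2,\frac{w-\beta}2,\beta)$. By (M1), $\Phi_v$ is convex and attains its minimum $\omega v/3$ at $v/3$. Its minimum on $[2\nu,\min(\mu,v)]$ is therefore $\Phi^*$.

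Consider a $d_1\times d_2$ matrix with $B'>\rho^{-2}$. Write $\lceil B'\rceil=n^\beta$ and $d_1d_2\lceil B'\rceil=n^w$, so that $2\nu-o(1)\le\beta\le\mu+o(1)$. Its work is at most $n^w$. By (M2), symmetry, and convexity, its charge is at least $n^{\Phi_w(\beta)}$. There are two cases.

- If $w>v$, monotonicity gives $\Phi_w(\beta)\ge\Phi_v(\min(\beta,v))\ge\Phi^*-o(1)$.
- If $w\le v$, the Lipschitz bound gives $\Phi_w(\beta)\ge\Phi_v(\beta)-(v-w)\ge\Phi^*-(v-w)-o(1)$.

Suppose that the cost budget is $n^{\Phi^*-\epsilon}$ for a fixed $\epsilon>0$. Then the first case never occurs. In the second case, the work is at most $n^{v-\Phi^*+o(1)}$ times the charge. The total work is then at most $n^{v-\epsilon+o(1)}$, a contradiction.

*Part 2.* A matrix with charge $C$ has work at most $C^{3/\omega}$ if $B'\ge1$, by (M2). It has work at most $C$ if $B'<1$, since $\mathsf M(d_1,d_2,1)\ge d_1d_2$. In both cases its work is at most $C(\mathcal C/T)^{3/\omega-1}$. Summing gives $T(\mathcal C/T)^{3/\omega}\ge n^{v-o(1)}$, which rearranges to the claim.

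*Part 3.* Use the convention $\sigma'(0)=0$. The $n+2$ partial derivatives belonging to a hidden neuron vanish whenever its activation does. The output bias contributes one entry per example. The work is thus at most $n+2$ times the stated quantity. ∎

### A.2 Feature selection with pairs of sparse neurons

Set $\Delta=s_1^{-k_1/2}s_2^{-k_2/2}$ and $\tau=L/\sqrt B$. The hypotheses of Theorem 3 give $(s_i/n)^{k_i}=(1+o(1))\Lambda/r$. Hence $\Delta^{-2}=(36+o(1))\delta n^k/r^2$, and
$$L^{16}\le s_1\le s_2=o(n),\qquad \tau\le\rho\Delta L^{-6}.\tag{2}$$

#### A.2.1 Warmup: Fourier coefficients and winning pairs

Let $\mathrm{He}_d$ be the monic Hermite polynomials, and write $\phi_d=\mathbb E[\phi(Z)\mathrm{He}_d(Z)]$ for a standard Gaussian $Z$.

**Lemma 7.** *Let each of $\phi,\psi$ be one of the functions $\mathbf 1[z\pm\frac12>0]$ or $\sigma(z\pm\frac12)$. Let $|I|=s_1$, $|J|=s_2$, and $|I\cap J|=o(s_1)$. Let $A\subseteq I\setminus J$ and $A'\subseteq J\setminus I$ have fixed sizes $d,d'\ge0$. Then*
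$$s_1^{d/2}s_2^{d'/2}\,\mathbb E[\phi(z_I)\psi(z_J)\chi_{A\cup A'}]\longrightarrow\phi_d\psi_{d'}\ne0.$$
*Moreover, uniformly over $l\notin A\cup A'$,*
$$\mathbb E[\phi(z_I)\psi(z_J)x_l\chi_{A\cup A'}]=O(s_1^{-d/2}s_2^{-d'/2}).$$

*Proof.* Let $t=|I\setminus J|$, and let $e_d$ be the elementary symmetric polynomial of degree $d$ in these $t$ variables. By symmetry, we may replace $\chi_A$ by $e_d/\binom td$. Put $Q_d=d!\,t^{-d/2}e_d$. The identity $e_1e_d=(d+1)e_{d+1}+(t-d+1)e_{d-1}$ gives
$$Q_{d+1}=z_{I\setminus J}\,Q_d-d\,\frac{t-d+1}{t}\,Q_{d-1}.$$
Thus $Q_d$ is a polynomial in $z_{I\setminus J}$ whose coefficients converge to those of $\mathrm{He}_d$. Also $s_1^{d/2}e_d/\binom td=(1+o(1))Q_d$. Treat $\chi_{A'}$ in the same way.

The vector $(z_I,z_{I\setminus J},z_J,z_{J\setminus I})$ converges in law to $(Z,Z,Z',Z')$, with $Z,Z'$ independent standard Gaussians. Its moments of each order are bounded. The integrand has polynomial growth and is almost surely continuous at the limit. This proves convergence.

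Let $\varphi$ be the Gaussian density. The $d$-th coefficient of $\mathbf 1[z>\zeta]$ is positive for $d=0$ and equals $\mathrm{He}_{d-1}(\zeta)\varphi(\zeta)$ for $d\ge1$. It is nonzero at $\zeta=\pm1/2$, because every rational root of a monic integer polynomial is an integer. For a shifted ReLU, the zeroth coefficient is positive. Gaussian integration by parts identifies its $d$-th coefficient with the $(d-1)$-th coefficient of the corresponding step function. The limit is therefore nonzero.

Finally, $\phi(z_I)\psi(z_J)x_l$ has $L^2$ norm $O(1)$. It is invariant under permutations of $I\setminus(J\cup\{l\})$ and of $J\setminus(I\cup\{l\})$. Its coefficient at $A\cup A'$ is therefore repeated $\Omega(s_1^ds_2^{d'})$ times, and Parseval's identity gives the last bound. ∎

Let $P\supseteq S$ be a set of $O(1)$ coordinates. For parities we take $P=S$. The *quota* of a gate is $k_1$, and that of a feature is $k_2$. Put $\varepsilon=\sqrt{s_2/n}=o(1)$. Call the initialization *regular* if:

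- **(a)** no support contains more elements of $P$ than its quota;
- **(b)** at most $L$ supports meet their quota;
- **(c)** whenever a gate $j$ and a neuron $i$ together contain $k$ elements of $P$, we have $|I_i\cap I_j|\le\varepsilon s_1$.

Under (a), the two supports in (c) meet $P$ in disjoint sets of sizes $k_1$ and $k_2$. Also $|I_i|=s_2$, since $i$ can be a gate only when $k_1=k_2$. Call the initialization *winning* if the supports of some gate and some feature together contain $S$.

**Lemma 8.** *For $\Lambda=O(1)$, the initialization is regular with probability $1-o(1)$. It is both regular and winning with probability at least $(1-o(1))(1-e^{-\Lambda})^2$.*

*Proof.* A neuron meets $P$ in a prescribed set of quota size with probability $(1+o(1))\Lambda/r$. It exceeds its quota with probability $o(1/r)$. Thus (a) holds with probability $1-o(1)$. The expected numbers of neurons, and of pairs of neurons, that meet their quotas are $O(1)$. Markov's inequality gives (b).

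Given the intersections with $P$, the remaining parts of the supports are independent and uniform. A pair in (c) has expected overlap at most $s_1s_2/(n-|P|)$, so it violates (c) with probability $O(\varepsilon)$. This proves the first claim.

Now fix a partition $S=A\cup A'$ into sets of sizes $k_1,k_2$. With probability at least $(1-o(1))(1-e^{-\Lambda})^2$, some gate meets $P$ in $A$ and some feature meets $P$ in $A'$. Condition on the indices of the first such gate and the first such feature. The supports remain independent. Each of the other supports has density at most $2$ with respect to its original law. The preceding estimates therefore still apply, and regularity has conditional probability $1-o(1)$. ∎

#### A.2.2 End-to-end analysis

*Proof of Theorem 3.* The function $(1-e^{-6t})/t$ is decreasing and exceeds $1.002$ at $t=\sqrt{0.99}$. By Lemma 8, the initialization is regular and winning with probability at least $1.002\,\delta$. Fix such an initialization.

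**Gradient errors.** The residual $f-y$ will be $O(1)$ at every step. If a partial derivative is bounded by $K$, or has subgaussian norm $O(K)$, its gradient entry has error at most $K\tau$. Under (1), this is immediate. For a fresh batch, Hoeffding's inequality gives it except with probability $e^{-\Omega(L^2)}$.

There are polynomially many entries, and the hypotheses imply $\delta\ge n^{-k}$. The total probability of an exception is thus $o(\delta)$, and we assume that none occurs. A derivative that vanishes identically has no error.

Put $G_i=\mathbf 1[z_{I_i}+b_i>0]$. For a gate $j$ and any first-layer neuron $i$, write $j\sim i$ if $S\subseteq I_j\cup I_i$. By regularity, Lemma 7 applies to every such pair, and at most $L$ neurons belong to such pairs.

**Step 1: linking the winning pairs.** Since $|I_i|$ is an odd square, $|z_{I_i}+b_i|\ge1/(2\sqrt n)$ for all $x$. Hence the preactivation of unit $(j,a,\varsigma)$ has absolute value at least $1/n$, and it is positive exactly when $G_j=1$. The two signs $\varsigma$ cancel, so $f\equiv0$.

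The derivative of $f$ with respect to the weight from $i$ to $(j,a,\varsigma)$ is $\varsigma G_jh_i$, which has subgaussian norm $O(1)$. The population gradient is $-\rho\varsigma\,\mathbb E[G_jh_i\chi_S]$, which vanishes unless $j\sim i$. If $j\sim i$, Lemma 7 shows that the expectation has magnitude $\Theta(\Delta)$ and a sign $\epsilon_i$ determined by $b_i$.

Update only $V$, with $\lambda=0$, threshold $\gamma=\rho\Delta/L$, and learning rate $\alpha=\rho\Delta/n^2$. By (2), this adds $\varsigma\alpha\epsilon_i$ to the weights with $j\sim i$ and changes nothing else.

**Step 2: isolating $S$.** Since $h_i\le2\sqrt n$, each second-layer preactivation has moved by at most $2\alpha L\sqrt n<1/n$. All activation patterns are therefore unchanged. The terms coming from the initial weights still cancel over $\varsigma$, so
$$f=2D\alpha\sum_{j\sim i}\epsilon_iG_jh_i,\qquad \frac{\partial f}{\partial W_{il}}=2D\alpha\,\epsilon_i\sum_{j:\,j\sim i}G_jG_ix_l.$$
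In particular, $|f|\le4D\alpha L^2\sqrt n\le\rho\Delta$ and $|\partial f/\partial W_{il}|\le2D\alpha L$. The estimated gradient for $W_{il}$, divided by $-2D\alpha\rho$, is
$$\epsilon_i\sum_{j:\,j\sim i}\mathbb E[G_jG_ix_l\chi_S]+O(L\Delta).\tag{3}$$

If $l\notin S$, then (3) is $O(L\Delta)$ by the second part of Lemma 7. If $l\in S$, then $x_l\chi_S=\chi_{S\setminus\{l\}}$. By the first part, each summand then has magnitude $\Omega(\Delta\sqrt{s_1})$. Its sign depends only on $b_i$ and on whether $l\in I_i$, so the summands do not cancel.

Update $W$ with $\lambda=1$, $\eta=1/(4k)$, and $\gamma=2D\alpha\rho L^2\Delta$. Since $\sqrt{s_1}\ge L^8$, row $i$ becomes zero if $i$ has no partner $j\sim i$. Otherwise it becomes $v_i/(4k)$, where $v_i$ is a sign vector supported exactly on $S$ and determined by $b_i$ and $I_i\cap S$. A partner exists for some $i$, so claim 1 follows.

In the same step, use weight decay alone to set $u=0$ and to multiply $c$ by $\alpha n/(4k)$. Leave $V$ and $b$ unchanged.

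**The learned features.** Every gate now outputs zero, because its bias is $-1/2$ and its weights have $\ell_1$ norm at most $1/4$. A feature with a partner outputs $(2k+v_i\cdot x)/(4k)$. A feature without one has no outgoing weights.

Let gate $j$ have $N_j\le L$ feature partners. They all meet $S$ in $S\setminus I_j$, so they share one vector $v^{(j)}$. All features share one sign $\epsilon$. Thus
$$g_{j,a,\varsigma}=\frac\alpha{4k}\,\sigma(\varsigma\epsilon Z_j-a),\qquad Z_j=N_j(2k+v^{(j)}\cdot x),$$
with $Z_j=0$ if $N_j=0$. At most $LD$ units are not identically zero. Write their outputs as $\frac\alpha{4k}\Psi(x)$. The vector $\Psi$ depends only on $x_S$ and has entries in $[0,D]$, so $\|\Psi(x)\|^2\le R^2:=LD^3$.

Since the initialization is winning, some $N_j\ge1$. This $Z_j$ takes $k+1$ integer values in $[2,D-1]$, and it determines $\chi_S$. The identity
$$\mathbf 1[Z_j=a]=\sigma(Z_j-a+1)-2\sigma(Z_j-a)+\sigma(Z_j-a-1)$$
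then gives $\chi_S=w^*\cdot\Psi$ with $\|w^*\|\le4(k+1)$.

**Fitting the output layer.** Run gradient descent on $u$ with learning rate $(4k/\alpha)^2R^{-2}$. On the nonzero units, put $w=\alpha u/(4k)$, and let $\Sigma=\mathbb E[\Psi\Psi^\top]\preceq R^2I$. Then $w_0=0$ and
$$w_{t+1}=w_t-R^{-2}\big(\Sigma(w_t-\rho w^*)+\xi_t\big),\qquad\|\xi_t\|\le R\tau.$$
Consequently,
$$w_t-\rho w^*=-\rho(I-\Sigma/R^2)^tw^*+\zeta_t,\qquad\|\zeta_t\|\le t\tau/R.$$
We have $\|\Sigma^{1/2}w^*\|=1$, and $z(1-z/R^2)^{2t}\le R^2/t$ for $z\in[0,R^2]$. Therefore
$$\|f_t-\rho\chi_S\|_2\le\rho\min\{1,\ R\|w^*\|/\sqrt t\}+t\tau.$$

For a function of $x_S$, the supremum norm is at most $2^{k/2}$ times the $L^2$ norm. By induction, the residual remains $O(1)$ for $t\le T:=LR^2=O(L^5)$, which justifies the bound on $\xi_t$. At $t=T$, (2) gives $\max_x|f_T-\rho\chi_S|=O(\rho/\sqrt L)$. This proves claim 2. ∎

*Proof of Corollary 4.* The lower bound is Theorem 2. For the upper bound, put $\beta_0=(v-\beta^*)/2$. Since $\beta^*\le\max(v/3,2\nu)$ and $k-\kappa\ge3$, we have $\beta_0\ge1$. The hypothesis on $k$ and $\beta^*$ gives $\beta_0\le k_1-\kappa/2$. Theorem 3 therefore applies with
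$$r=\big\lfloor\min\{n^{\beta_0},\ \sqrt\delta\,n^{k_1}L^{-8k}\}\big\rfloor=n^{\beta_0+o(1)},\qquad B=\big\lceil L^{8k}\delta n^k/(\rho r)^2\big\rceil=n^{\beta^*+o(1)}.$$

Each forward and backward pass uses $O(1)$ matrix products. In each product, one dimension is $B$ and the other two are at most $n^{\beta_0+o(1)}$. By (M1) and (M3), these take $n^{\Phi^*+o(1)}$ operations. Initialization and entrywise operations take $n^{2\beta_0+o(1)}+n^{\beta_0+\beta^*+o(1)}$, which is within the same bound by (M1). There are $O(L^5)$ passes. ∎

### A.3 General juntas

*Proof of Theorem 5.* Constants may now depend on $F$.

**Lower bound.** Start with $U=\emptyset$, and repeatedly add the variables of a monomial that has at most $k-1$ variables outside $U$. Since the leap is $k$, this process stops at a proper subset of $[q]$. Every monomial not contained in $U$ then has at least $k$ variables outside it.

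Fix the locations of the variables in $U$, and place the others uniformly at random. Define the null answer using only the monomials of $F$ contained in $U$. For a partial derivative $\phi$, this answer is admissible unless some other monomial is placed on a set $A$ with $\hat\phi(A)^2>\|\phi\|_2^2/(4^qB_t)$.

Apply Lemma 6 with $q$ in place of $k$. Along the all-null run, there are $O(\mathcal WL^q)$ such sets. Each is occupied by one of these monomials with probability $O(n^{-k})$. The output of the all-null run is correct with probability $o(1)$. Success with probability $0.99$ therefore requires $\mathcal W\ge n^{k-o(1)}$. As in part 2 of Theorem 2, a cost budget $\mathcal C\ge1$ allows work at most $\mathcal C^{3/\omega}$. Hence $\mathcal C\ge n^{\omega k/3-o(1)}$.

**Searching at one degree.** Suppose that the target has no monomials of degree $1,\dots,d-1$, where $d\le k$. We describe a search that returns only relevant coordinates with probability $1-o(1)$. If a monomial of degree $d$ exists, the search also returns a nonempty set with probability at least $1-2e^{-\Lambda}-o(1)$. Here $\Lambda\ge1$ is any fixed constant.

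For $d=1$, threshold the gradient of a linear model at $1/L$, using batch size $L^5$. For $d\ge2$, use the network of Section 3.2 with this $\Lambda$, with $d$ in place of $k$, and with
$$\rho=1,\qquad r=\big\lfloor\min\{n^{d/3},\ n^{\lfloor d/2\rfloor}L^{-8d}\}\big\rfloor,\qquad B=\lceil L^{8d}n^d/r^2\rceil.$$
Then (2) holds. All dimensions are at most $n^{k/3+o(1)}$, so the cost is at most $n^{\omega k/3+o(1)}$.

First add an output bias and fit it by one gradient step of size $1$. It is then within $\tau$ of $\mathbb Ey$. The remaining constant changes each later gradient entry by at most $\tau\|\partial_if\|_2$, which enlarges the error bounds by only a constant factor. Now run Steps 1 and 2, and return the nonzero columns of $W$.

Apply Lemma 8 with $P$ the set of relevant coordinates. For a regular initialization, each set $A_{ij}=(I_i\cup I_j)\cap P$, with $j$ a gate, has size at most $d$. The only nonconstant monomial that can correlate with $G_jh_i$ is therefore $\chi_{A_{ij}}$. Step 1 links the pair exactly when $|A_{ij}|=d$ and $\hat F(A_{ij})\ne0$. The new weight acquires the additional sign of $\hat F(A_{ij})$.

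Suppose that $l\notin P$ or $l\in I_i\cap P$. Then $G_jG_ix_l$ depends on no relevant coordinate outside $A_{ij}$. Thus (3) holds with summands
$$|\hat F(A_{ij})|\;\mathbb E[G_jG_ix_l\chi_{A_{ij}}].$$
As before, no $l\notin P$ passes the threshold, and every $l\in I_i\cap P$ passes when $i$ has a partner. Lemma 8 gives the stated probabilities.

**Finding all coordinates.** We use the restriction argument of Mossel et al. (2004). Let $U$ be the set of relevant coordinates found so far, and suppose that some are missing. By the definition of leap, some monomial $A$ has $1\le|A\setminus U|\le k$. After we fix $x_U$, the coefficient of $\chi_{A\setminus U}$ is a nonzero multilinear polynomial in $x_U$. Hence the least degree $d^*$ of a nonconstant monomial, over all these restrictions, is at most $k$.

For $d=1,2,\dots,k$, run the degree-$d$ search on each of the $2^{|U|}$ subcubes, using the coordinates outside $U$. Stop when a search returns a nonempty set, and add that set to $U$. Routing only one subcube to a network changes its gradients and errors by constant factors.

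Every search with $d\le d^*$ satisfies our hypothesis. A round therefore enlarges $U$ correctly except with probability $2e^{-\Lambda}+o(1)$. We stop after $q$ rounds, or once $|U|\ge q$. Taking $\Lambda=\ln(400q)$ makes the total failure probability less than $0.01$, and only $O(1)$ networks are trained. ∎
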